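# Forging Quantum Data: Classical Verification of Quantum Learning Without Promises

Claude

*Autonomous unpublished manuscript*

## Abstract

Caro, Hinsche, Ioannou, Nietner and Sweke showed that a classical client with random examples can solve intractable learning problems by interacting with an untrusted server that holds quantum examples. Their protocols assume a promise on the labels. We ask whether there is any task for which the server's quantum data give a superpolynomial advantage when nothing is promised beyond uniformly random inputs. We show that there is none. If a polynomial-time protocol is complete for all Boolean functions and its verifier uses $m$ examples, then a polynomial-time quantum algorithm solves the same task from $O(m^2)$ classical examples, without a prover. The quadratic bound is optimal. The result covers proper and improper $\alpha$-agnostic learning for every $\alpha$, any number of rounds, and provers that make quantum membership queries before the interaction. Assuming the hardness of Learning with Errors, the classes that are agnostically verifiable with computational soundness are exactly those that a quantum computer can learn from classical data. The proof forges the prover's quantum data by boosting. Its main ingredient is a way of storing a function in quantum states that survive more queries than were spent on preparing them.

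## 1 Introduction

Quantum examples can make learning much easier. Learning parities with noise (LPN) is believed to be intractable from classical examples, even on a quantum computer, but it is easy from quantum ones [GKZ19]. Since few parties will hold such data, one would like to pass the benefit on to clients who have only classical examples and do not trust the holder.

Caro et al. [CHI+24] showed that this is sometimes possible. They introduced mixture-of-superpositions examples, used them to learn parities and Fourier-sparse functions agnostically, and gave protocols through which a classical client can verify the result.

Their learners and their protocols differ in scope. The learners work for every distribution with uniform inputs. The protocols need a promise: the conditional label expectation has no small non-zero Fourier coefficients, and its total Fourier weight is approximately known. Under this promise the prover can learn the entire distribution, which is far from the situation that agnostic learning is meant to describe.

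One might hope to avoid promises by choosing another benchmark class, a larger approximation factor or a more interactive protocol. Indeed, no promise is needed for parities if the prover has classical membership queries [GRSY21]. We therefore pose the question for all tasks at once:

> *Is there any task for which a prover's quantum data help a verifier with classical examples, when nothing is promised about the labels?*

To separate the value of quantum data from that of a quantum computer, we compare protocols with quantum algorithms that receive classical examples. Up to polynomial overhead, the answer is no. The verifier's own tests can be used to manufacture a substitute for the prover's data.

### 1.1 Framework

**Tasks:** Inputs are uniform on $\{0,1\}^n$ and labels lie in $\{\pm1\}$. A distribution $\mathcal D_\phi$ is thus specified by its conditional label expectation $\phi$. A *task* assigns to each $\phi$ a set of valid outputs. In $\alpha$-agnostic learning of a benchmark class $\mathcal B$, these are the hypotheses of error at most $\alpha\cdot\mathrm{opt}(\mathcal B)+\varepsilon$. Estimating $\mathrm{opt}(\mathcal B)$ and listing the heavy Fourier coefficients of $\phi$ are other tasks.

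**Promise-free protocols:** The verifier receives $m$ classical examples, interacts with the prover, and either rejects or produces an output. We call the protocol *promise-free* if the honest prover is accepted with high probability for every Boolean labeling function. This is a weaker requirement than completeness for all $\mathcal D_\phi$.

**Offline provers:** An example oracle takes no input, so a prover can collect all its examples before the interaction. We allow more. An *offline* prover makes arbitrary quantum membership queries beforehand and keeps a quantum state, but has no data access during the interaction. This includes provers with superposition examples [BJ98] and provers with mixture-of-superpositions examples.

### 1.2 Overview of the Main Results

Our central result is that the state of an offline prover can be forged.

**Theorem 1 (Forging quantum data – Informal).** *Suppose that a polynomial-time verifier with $m$ classical examples accepts a polynomial-time offline prover with probability at least $c$ for every Boolean function. Then a quantum algorithm running in time $\mathrm{poly}(n,1/\gamma)$ turns $O(m^2/\gamma^2)$ classical examples of any $\mathcal D_\phi$ into a state with which the prover is accepted on $\mathcal D_\phi$ with probability at least $c-\gamma-2^{-\Omega(n)}$.*

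The forged state need not be close to a genuine one. However, the forger is just another dishonest prover, so soundness guarantees that the verifier's output is valid.

**Theorem 2 (Eliminating the prover – Informal).** *Every task that has an efficient promise-free protocol with an offline prover and an $m$-example verifier can be solved in quantum polynomial time from $O(m^2)$ classical examples. There are such tasks for which $\Omega(m^2)$ examples are necessary.*

If LPN is hard for quantum algorithms, neither "promise-free" nor "offline" can be omitted, as Table 1 shows. In particular, classical queries made during the interaction can achieve something that quantum queries made before it cannot.

| Labels | Prover's data access | Superpolynomial advantage over quantum learners with classical examples? |
|---|---|---|
| Fourier-sparse, known weight | Quantum examples | Yes, under LPN [CHI+24] |
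| Any Boolean function | Classical queries during the interaction | Yes, under LPN [GRSY21] |
| Any Boolean function, or any $\phi$ | Quantum examples, or offline quantum queries | **No, for any task** (Theorem 2) |

*Table 1: When the prover's data help a verifier with classical examples.*

For agnostic learning, Theorem 2 has a converse.

**Theorem 3 (Characterization – Informal).** *Assume that Learning with Errors (LWE) is quantumly hard. A class is efficiently $\alpha$-agnostic verifiable for all distributions with uniform inputs, with a classical verifier, a mixture-of-superpositions prover and computational soundness, if and only if it is efficiently $\alpha$-agnostic learnable by a quantum algorithm from classical examples.*

Without a promise, any verifiable superpolynomial quantum advantage in this model therefore comes from the server's computer rather than its data.

### 1.3 Related Work

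**Verification of learning:** Interactive proofs for learning were introduced in [GRSY21] and developed in [MS23, GJK+24, BDF26]. The quantum setting is due to [CHI+24], and [MSD24] extended it to noisy devices. The closest limitations are [CHI+24, Theorem 13 and Remark 3], which adapt an argument of [MS23] to show that the weight promise is needed for parities, and [CEH+24], which extends that argument to all many-versus-one distinguishing problems. These proofs simulate the honest prover on a single distribution fixed in advance. A rejection then reveals that the data do not come from that distribution, which does not solve a general search problem. We instead learn a distribution on which to simulate the prover.

**Refutation and boosting:** Kothari and Livni [KL18] turn an $m$-example algorithm that distinguishes correlated from random labels into an improper agnostic learner with $O(m^3/\varepsilon^2)$ examples; see also [Vad17]. Together with the simulation just described, this offers a route to a weaker form of Theorem 2 for improper learning with $\alpha=1$. That route does not handle general tasks, and its guarantee becomes trivial at $\alpha=2$, as Lange and Qiao [LQ25] observe in the related setting of testable learning with queries. Fitting a model by boosting against distinguishers goes back to [TTV09] and underlies outcome indistinguishability [DKR+21]. When the distinguishers query the model, the size of the model in that construction grows exponentially with the number of rounds. This is the obstacle that we have to overcome.

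**Reusing quantum states:** Gentle measurements allow many expectation values to be estimated from few copies of a state [AR19]. Sinha [Sin25] achieves this efficiently, with a number of copies close to the square root of the number of observables. Our Lemma 5 gives a similar quadratic saving for queries in superposition. Lemma 6 uses the information-theoretic de Finetti method of Brandão and Harrow [BH13]. To our knowledge, combining these tools so that stored states can prepare their own successors is new.

### 1.4 Techniques and Proof Overview

**Boosting against the verifier:** We maintain a model $h$ of $\phi$ and prepare the prover's state as if $h$ were the truth. By completeness, the verifier accepts this state if its own examples also come from $h$. If it rejects on real examples, it distinguishes $h$ from $\phi$. Its sensitivity to the label of one example at $x$ then defines a function $g(x)$ along which $h$ can be improved. A variance bound shows that $O(m)$ rounds with $m$ examples each suffice.

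**The cost of recursion:** Evaluating $g(x)$ means running the protocol, which consumes the prover's state. That state cannot be copied, and preparing it again takes many queries to the previous model. A direct implementation therefore takes time exponential in the number of rounds.

**A bank of states:** We keep $K$ prover states from each round and evaluate the model coherently from their average. A query perturbs each state at order $1/K$. However, a Boolean phase can be written as either $e^{i\pi b}$ or $e^{-i\pi b}$, and choosing the sign at random cancels the first order. Up to factors independent of $K$, the bank then survives $K^2$ queries, while the next round needs only $K$.

**Preventing error growth:** The new states are slightly correlated, and these correlations could be amplified from round to round. We therefore discard a few random states in each round. Conditioned on a measurement of them, performed only in the analysis, the bank again represents a single function very accurately.

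### 1.5 Directions for Future Work

Our running time is a polynomial of high degree, which we have not tried to optimize. It would also be interesting to know which promises leave a version of Theorem 1 intact. Remark 1 treats a known noise rate, whereas Fourier sparsity with known weight breaks the theorem under LPN. Finally, our update changes one classical label at a time, so it says nothing about verifiers that have a few quantum examples of their own.

### 1.6 Structure of the Paper

Section 2 fixes the model. Section 3 contains the classical boosting argument, and Section 4 develops the bank. These two sections are independent of each other. Section 5 combines them to prove Theorem 1, and Section 6 derives Theorems 2 and 3.

## 2 Notation and Preliminaries

### 2.1 Distributions and Oracles

Let $\mathcal X=\{0,1\}^n$. Expectations over $x$ are uniform, and $\langle g,g'\rangle=\mathbb E_x[g(x)g'(x)]$. For $\phi:\mathcal X\to[-1,1]$, put
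$$\mathcal D_\phi(x,y)=2^{-n}\,\frac{1+y\phi(x)}2,\qquad y\in\{\pm1\}.$$
Let $F_\phi$ be the distribution of a random $f:\mathcal X\to\{\pm1\}$ whose values are independent with means $\phi(x)$.

A quantum membership query to a Boolean $f$ is the unitary $|x,b\rangle\mapsto f(x)^b|x,b\rangle$, where $b\in\{0,1\}$. One query prepares the quantum example $|\psi_f\rangle=2^{-n/2}\sum_x|x,f(x)\rangle$. The mixture-of-superpositions example for $\phi$ is $\mathbb E_{f\sim F_\phi}|\psi_f\rangle\langle\psi_f|$, which for Boolean $\phi$ is the ordinary quantum example.

Trace distance means $\frac12\|\cdot\|_1$, and entropies are in nats. By Pinsker's inequality, a bipartite state with mutual information $I$ is within trace distance $\sqrt{I/2}$ of the product of its marginals.

### 2.2 Protocols with Offline Provers

**Definition 1 (Offline protocol).** An offline protocol consists of three quantum circuits.

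- $P_0$ makes $q$ quantum membership queries to a Boolean $f$ and outputs an $S$-qubit state $\sigma_f$.
- $P_1$ receives an $S$-qubit state and interacts with $V$. It has no oracle.
- $V$ receives a list $z$ of $m\ge1$ classical examples and, after the interaction, rejects or outputs a string.

The *size* $L$ is an upper bound on $n$ and on the total number of gates and qubits.

A classical verifier with classical communication is a special case. Let $A(\sigma,z)$ be the probability that $V$ does not reject when it receives $z$ and $P_1$ receives $\sigma$. For $h,\phi:\mathcal X\to[-1,1]$, write
$$A(\sigma,\phi)=\mathbb E_{z\sim\mathcal D_\phi^m}A(\sigma,z),\qquad \sigma_h=\mathbb E_{f\sim F_h}\sigma_f,\qquad \Delta=\sqrt{\frac{mS}{2^n}}+\frac{m^2}{2^n}.$$
The protocol is *$c$-complete* if $A(\sigma_f,f)\ge c$ for every Boolean $f$.

The prover's state is too small to contain much information about the verifier's examples. This is the reasoning behind lower bounds for quantum random access codes [Nay99], and it extends completeness to real-valued models.

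**Lemma 1.** *If the protocol is $c$-complete, then $A(\sigma_h,h)\ge c-\Delta$ for every $h:\mathcal X\to[-1,1]$.*

*Proof.* We may assume $m\le2^n$. Draw $f\sim F_h$ and let a register $\mathsf Q$ hold $\sigma_f$. From a random ordering of $\mathcal X$, cut out $k=\lfloor2^n/m\rfloor\ge2^n/(2m)$ disjoint $m$-tuples $J_1,\dots,J_k$. For each ordering the restrictions $f|_{J_i}$ are independent, so the chain rule gives
$$\sum_i I(f|_{J_i}:\mathsf Q)\le I(f:\mathsf Q)\le S\ln2.$$
Let $J$ be a uniformly random tuple of $m$ distinct inputs. By the inequalities of Pinsker and Jensen, the joint state of $f|_J$ and $\mathsf Q$ is, on average over $J$, within trace distance $\sqrt{mS/2^n}$ of the product of its marginals.

The verifier's inputs are distinct except with probability $m^2/2^n$. When they are, the joint state describes the experiment defining $\mathbb E_fA(\sigma_f,f)$, and the product state describes the experiment defining $A(\sigma_h,h)$. These two numbers therefore differ by at most $\Delta$. ∎

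## 3 Boosting Against a Verifier

This section is classical. Fix a function $a:(\mathcal X\times\{\pm1\})^m\to[0,1]$, and write $a(h)$ for its mean under $\mathcal D_h^m$.

Given a model $h$ and a list $z$ of $m$ examples, define a random list $w$ as follows. Draw $\tau$ uniformly from $[0,1]$. Independently for each $i$, let $w_i=z_i$ with probability $\tau$, and otherwise let $w_i$ be a fresh example from $\mathcal D_h$. Write $w^{i\to(x,y)}$ for $w$ with its $i$-th entry replaced by $(x,y)$. The *update direction* is
$$g(x)=\frac12\sum_{i=1}^m\mathbb E_w\Big[a\big(w^{i\to(x,-1)}\big)-a\big(w^{i\to(x,+1)}\big)\Big].\tag{1}$$
It depends on $a$, $h$ and $z$, and it satisfies $|g|\le m/2$.

**Lemma 2.** *For all $h,\phi:\mathcal X\to[-1,1]$:*

1. *$\mathbb E_{z\sim\mathcal D_\phi^m}\langle g,\phi-h\rangle=a(h)-a(\phi)$.*
2. *$\mathbb E_x[(1-h(x)^2)\,g(x)^2]\le m$ for every $z$.*

*Proof.* Let $g_\tau$ be (1) conditioned on $\tau$, so that $g=\int_0^1g_\tau\,d\tau$.

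For Part 1, put $h_\tau=h+\tau(\phi-h)$. If $z\sim\mathcal D_\phi^m$ and $\tau$ is fixed, then $w\sim\mathcal D_{h_\tau}^m$. Since
$$\frac{d}{d\tau}\mathcal D_{h_\tau}(x,y)=2^{-n}\,\frac{y\,(\phi(x)-h(x))}{2},$$
the product rule gives $\frac d{d\tau}a(h_\tau)=-\mathbb E_z\langle g_\tau,\phi-h\rangle$. Now integrate over $\tau$.

For Part 2, fix $z$ and $\tau<1$, and let $v^2=\mathbb E_x[(1-h^2)g_\tau^2]$. The function $\kappa(x,y)=(h(x)-y)g_\tau(x)$ has mean zero and variance $v^2$ under $\mathcal D_h$. If $y\in\{\pm1\}$ has mean $h(x)$, then every function $b$ of $y$ satisfies
$$\mathbb E_y[(h(x)-y)\,b(y)]=(1-h(x)^2)\,\frac{b(-1)-b(+1)}2.$$
Let $U$ be the sum of $\kappa(w_i)$ over the positions $i$ at which $w$ is fresh. Conditioned on position $i$ being fresh, $w$ is distributed as $w^{i\to(x,y)}$ with $(x,y)\sim\mathcal D_h$. Hence
$$v^2=\sum_i\mathbb E_{w}\,\mathbb E_{(x,y)\sim\mathcal D_h}\big[\kappa(x,y)\,a(w^{i\to(x,y)})\big]=\frac{\mathbb E[a(w)U]}{1-\tau}.$$
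The variable $U$ has mean zero and variance $m(1-\tau)v^2$. Therefore
$$\mathbb E[a(w)U]=\mathbb E\big[(a(w)-\tfrac12)U\big]\le\tfrac12\sqrt{m(1-\tau)}\;v,$$
and so $v\le\frac12\sqrt{m/(1-\tau)}$. This bound integrates over $\tau$ to $\sqrt m$, and Minkowski's inequality finishes the proof. ∎

Fix a step size $0<\eta\le1/(2m)$. We parametrize models by functions $\theta:\mathcal X\to\mathbb R$ and measure progress by the logistic loss:
$$h_\theta=(1-\eta)\tanh\theta,\qquad \Phi(\theta)=\mathbb E_x\big[\ln(2\cosh\theta(x))-\phi(x)\theta(x)\big].$$
We have $\Phi\ge0$, $\Phi(0)=\ln2$, and $|\Phi(\theta)-\Phi(\theta')|\le2\,\mathbb E_x|\theta(x)-\theta'(x)|$.

**Lemma 3.** *If $g$ is the update direction for $a$, $h_\theta$ and $z\sim\mathcal D_\phi^m$, then*
$$\mathbb E_z\Phi(\theta+\eta g)\le\Phi(\theta)-\eta\,\big(a(h_\theta)-a(\phi)\big)+2\eta^2m.$$

*Proof.* The function $\ln(2\cosh u)$ has first derivative $\tanh u$ and second derivative $1-\tanh^2u$. The logarithm of the latter is $2$-Lipschitz, and $|\eta g|\le1/4$. Between $\theta(x)$ and $\theta(x)+\eta g(x)$, the second derivative is thus at most $e^{1/2}(1-\tanh^2\theta(x))\le2(1-h_\theta(x)^2)$. Taylor's theorem gives
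$$\Phi(\theta+\eta g)\le\Phi(\theta)-\eta\langle g,\phi-h_\theta\rangle+\eta^2\langle g,\tanh\theta\rangle+\eta^2\,\mathbb E_x[(1-h_\theta^2)g^2].$$
Apply Lemma 2 and $|g|\le m/2$. ∎

## 4 Querying a Function Stored in Quantum States

Fix a weight $\omega>0$ and, for every $x\in\mathcal X$, a Hermitian unitary $R_x$ on $d$ qubits.

**Definition 2 (Bank).** A *bank* is a collection of $d$-qubit registers in an arbitrary joint state $\rho$. Its value at $x$ is the observable
$$\Theta(x)=\omega\sum_jR_x^{(j)},$$
where the sum runs over the registers currently present. Its deviation from a function $\theta:\mathcal X\to\mathbb R$ is
$$\mathrm{dev}(\rho,\theta)=\max_x\sqrt{\mathrm{tr}\big[\rho\,(\Theta(x)-\theta(x))^2\big]}.$$

Throughout this section the number $M$ of registers satisfies $\omega M\le\Lambda$, so that $\|\Theta(x)\|\le\Lambda$. Values at different points need not commute.

### 4.1 Simulated Queries

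A *client* is a circuit that makes $Q$ quantum membership queries, each to a specified one of several Boolean oracles, and outputs a state. Its *ideal output for $h$* is its average output when these oracles are drawn independently from $F_h$.

Fix $\nu>0$ and define
$$p(u)=\frac{1+(1-\eta)\tanh u}2,\qquad\beta(u)=\min\{1,\max\{0,u/\nu\}\}.$$
The function $p$ is $\frac12$-Lipschitz with values in $[\eta/2,1-\eta/2]$, and $\beta$ is $\frac1\nu$-Lipschitz.

**Definition 3 (Running a client on a bank).** For each oracle of the client, draw fresh independent thresholds $r(x)$, $x\in\mathcal X$, uniformly from $[0,1]$. For each query, draw a fresh uniform sign $s\in\{\pm1\}$ and apply
$$W=\sum_{x,b}|x,b\rangle\langle x,b|\otimes\exp\!\Big(i\pi sb\,\beta\big(r(x)-p(\Theta(x))\big)\Big)$$
to the query register and the bank, using the thresholds of the queried oracle.

All states below are averaged over the thresholds and signs. We first show that a bank of small deviation imitates the ideal oracles.

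**Lemma 4 (Accuracy).** *Suppose that $\mathrm{dev}(\rho,\theta)\le2\nu$, and let $\rho^+$ be any extension of $\rho$ to a reference system. Let $\xi$ be the ideal output of a client for $h_\theta$. After the client is run on the bank, the joint state of reference, bank and output is within trace distance $4Q\sqrt{\nu/\eta}$ of $\rho^+\otimes\xi$.*

*Proof.* For each oracle, put $f(x)=-1$ if $r(x)>p(\theta(x))$, and $f(x)=+1$ otherwise. These functions are independent with distribution $F_{h_\theta}$. Purify the client, and let $|\Psi\rangle$ purify $\rho^+$.

Fix the thresholds and signs. Let $O_k$ be the $k$-th query of the ideal run with these functions, and let $|\chi_k\rangle$ be the client's state just before it. The ideal run does not touch the bank. By the hybrid argument [BBBV97], the final vectors of the two runs are at distance at most
$$\sum_{k=1}^Q\big\|(W_k-O_k)\,|\chi_k\rangle|\Psi\rangle\big\|.\tag{2}$$

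The square of the $k$-th term is the mean squared difference between the two phases in the following experiment. Measure $(x,b)$ in $|\chi_k\rangle$, and then measure $\Theta(x)$ in $|\Psi\rangle$, with outcome $u$. The phases differ by at most $2$. They agree unless
$$\min\{p(u),p(\theta(x))\}\le r(x)\le\max\{p(u),p(\theta(x))\}+\nu.$$
This interval has length at most $\nu+|u-\theta(x)|/2$, whose mean is at most $2\nu$ for each $x$.

Now average over the thresholds, conditioned on the Boolean functions. This conditioning fixes $|\chi_k\rangle$ and hence the distribution of $(x,b,u)$. It leaves each $r(x)$ uniform on an interval of length at least $\eta/2$. The phases therefore disagree with probability at most $4\nu/\eta$. Each term of (2) thus has mean square at most $16\nu/\eta$.

The trace distance of two pure states is at most the distance between their vectors. Convexity and monotonicity of the trace distance give the claim. ∎

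The error in Lemma 4 does not decrease as the bank grows, so we cannot afford to add it up over many clients. The next lemma controls the deviation directly, with a bound that is quadratic in $\omega$.

**Lemma 5 (Wear).** *Let $|\theta|\le\Lambda$. Whatever the joint state of the bank and the client, one query changes the expectation of $(\Theta(x)-\theta(x))^2$ by at most $80\Lambda^2\omega^2/\nu^2$, for every $x$.*

*Proof.* Fix the thresholds and all earlier signs. Let $B$ be an observable of norm at most $1$ that acts on at most two registers of the bank. For a query point $x'$, put
$$G=\pi\beta\big(r(x')-p(\Theta(x'))\big).$$
Define $G_0$ in the same way, with the registers on which $B$ acts omitted from $\Theta(x')$.

Both $G$ and $G_0$ are functions of the commuting operators $R_{x'}^{(j)}$. They therefore commute, and the Lipschitz bounds show that $E=G-G_0$ satisfies $\|E\|\le\pi\omega/\nu$. Since $G_0$ also commutes with $B$,
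$$B(s):=e^{-isG}Be^{isG}=e^{-isE}Be^{isE}\qquad(s\in\mathbb R).$$
The second derivative of $B(s)$ has norm $\|[E,[E,B]]\|\le4\|E\|^2$. The first-order terms cancel in the average over $s=\pm1$, so
$$\Big\|\tfrac12\big(B(1)+B(-1)\big)-B\Big\|\le2\|E\|^2\le20\,\omega^2/\nu^2.$$
Because $W$ is block diagonal in $(x',b)$, the same bound holds for $\|\mathbb E_s[W^\dagger BW]-B\|$. The sign is independent of the state before the query, so this bounds the change in the expectation of $B$.

Finally, $(\Theta(x)-\theta(x))^2$ is a linear combination of such observables $B$, with coefficients of total absolute value at most $4\Lambda^2$. ∎

### 4.2 Reducing the Deviation by Discarding Registers

Fix an integer $k_0\ge1$. To *thin* a bank of $M$ registers, draw $k$ uniformly from $\{0,\dots,k_0-1\}$, draw $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,M\}$, and discard those registers. Thinning an empty bank does nothing.

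**Lemma 6 (Thinning).** *For every state $\rho$ there is a measurement of the discarded registers, depending on $\rho$ and on the random choices, with the following property. Let $\rho^*$ be the state of the remaining bank conditioned on the choices and the outcome, and let $\theta^*(x)=\mathrm{tr}[\rho^*\Theta(x)]$. Then:*

1. *$\mathbb E\,\mathrm{dev}(\rho^*,\theta^*)^2\le\omega\Lambda+\Lambda^2\sqrt{2d/k_0}$.*
2. *$\mathbb E\,|\theta^*(x)-\theta(x)|\le\mathrm{dev}(\rho,\theta)+k_0\omega$ for every function $\theta$ and every $x$.*

*Proof.* We may assume $M\ge1$. Draw $j_1,j_2,\dots$ one at a time. After $\ell$ draws, let $\rho_\ell$ be the conditional state of the remaining registers. Choose $x_\ell$ to maximize the variance of $\Theta(x)$ in $\rho_\ell$, and call this variance $v_\ell$. If register $j_{\ell+1}$ is still present, measure $R_{x_\ell}$ on it and remove it. Stopping after $k$ draws defines the measurement, and $\mathrm{dev}(\rho^*,\theta^*)^2=v_k$.

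Let $H_\ell$ be $1/M$ times the sum of the von Neumann entropies of the single-register marginals of $\rho_\ell$. Then $0\le H_\ell\le d$.

Condition on the first $\ell$ steps. Let $Y_j\in\{\pm1\}$ be the outcome of measuring $R_{x_\ell}$ on a remaining register $j$. Learning $Y_{j'}$ lowers the expected entropy of a register $j\ne j'$ by the mutual information between that register and $Y_{j'}$. By data processing and Pinsker's inequality, this is at least
$$I(Y_j:Y_{j'})\ge\tfrac12\mathrm{Cov}(Y_j,Y_{j'})^2.$$
Dropping the entropy of the removed register can only lower the sum further. The conditional expectation $D_\ell$ of $H_\ell-H_{\ell+1}$ therefore satisfies
$$D_\ell\ge\frac1{2M^2}\sum_{j\ne j'}\mathrm{Cov}(Y_j,Y_{j'})^2,$$
where the sum runs over remaining registers. By Cauchy–Schwarz,
$$v_\ell\le\omega^2M+\omega^2\sum_{j\ne j'}\mathrm{Cov}(Y_j,Y_{j'})\le\omega\Lambda+\Lambda^2\sqrt{2D_\ell}.$$
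Since $\sum_{\ell<k_0}\mathbb ED_\ell\le d$, averaging over $k$ and applying Jensen's inequality proves Part 1.

For Part 2, fix the discarded indices. Averaged over the outcomes, $\rho^*$ is the marginal of $\rho$ on the remaining registers. By Jensen's inequality, $\mathbb E|\theta^*(x)-\theta(x)|$ is at most the deviation of this marginal from $\theta$. Discarding changes $\Theta(x)$ by at most $k_0\omega$ in operator norm, so the triangle inequality for the seminorm $X\mapsto\sqrt{\mathrm{tr}[\rho X^2]}$ finishes the proof. ∎

## 5 Forging the Prover's Quantum Data

We now run the boosting procedure of Section 3 with $\theta$ stored in a bank.

**Theorem 4 (Formal statement of Theorem 1).** *There is a quantum algorithm with the following property. It is given a $c$-complete offline protocol of size $L$, a number $\gamma\in(0,1)$, and access to classical examples from $\mathcal D_\phi$ for an arbitrary $\phi:\mathcal X\to[-1,1]$. It uses at most $24m^2/\gamma^2$ examples and runs in time $\mathrm{poly}(L,1/\gamma)$. Its output state $\tilde\sigma$, averaged over its examples and its randomness, satisfies*
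$$A(\tilde\sigma,\phi)\ge c-\Delta-\gamma.$$

*Proof.* **The registers.** Defer all measurements in the interaction between $P_1$ and $V$. For examples $z$, this gives a unitary $U_z$ on $S$ qubits and some work qubits. Let $\Pi_z$ be the projector that corresponds to applying $U_z$, projecting onto acceptance, and applying $U_z^\dagger$. Then $A(\sigma,z)=\mathrm{tr}[\Pi_z(\sigma\otimes|0\rangle\langle0|)]$.

A register of the bank consists of these qubits together with a basis encoding of a list $w$ of $m$ examples, a position $i$ and a label $y$. It has $d=\mathrm{poly}(L)$ qubits. Define
$$R_x=\sum_{w,i,y}y\,\big(I-2\Pi_{w^{i\to(x,y)}}\big)\otimes|w,i,y\rangle\langle w,i,y|,$$
and let $R_x$ act as the identity on unused encodings. This is a Hermitian unitary. Controlled on $x$, it has a circuit of size $\mathrm{poly}(L)$.

For a list $z$, define a client $C_z$ with oracles $f_0,\dots,f_m$ and $Q=q+m$ queries. It runs $P_0$ with $f_0$. It queries each of $f_1,\dots,f_m$ at an independent uniform point, and uses the results as the fresh examples in forming $w$ from $z$ as in Section 3. It chooses $i$ and $y$ uniformly. It outputs a register containing the state produced by $P_0$, zeroed work qubits, and $(w,i,y)$.

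The oracles are independent, so the ideal output for $h$ is
$$\xi=\sigma_h\otimes|0\rangle\langle0|\otimes\mathbb E\,|w,i,y\rangle\langle w,i,y|.$$
If $g$ is the update direction (1) for $a=A(\sigma_h,\cdot)$, $h$ and $z$, then
$$\mathrm{tr}[\xi R_x]=\mathbb E\big[y\,(1-2a(w^{i\to(x,y)}))\big]=\frac2m\,g(x).\tag{3}$$

**The algorithm.** Set
$$\eta=\frac\gamma{8m},\qquad T=\Big\lceil\frac{24m}{\gamma^2}\Big\rceil,\qquad\zeta=\frac{\gamma\eta}{100T},\qquad\nu=\frac{\eta\zeta^4}{16Q^2},$$
$$k_0=\Big\lceil\frac{8dT^4}{\zeta^2\nu^4}\Big\rceil,\qquad K=\Big\lceil\frac{Qk_0}\zeta\Big\rceil,\qquad\omega=\frac{\eta m}{2K}.$$
Choose $t^*$ uniformly from $\{1,\dots,T\}$ and start with an empty bank. In round $t=1,2,\dots$, do the following.

1. Thin the bank.
2. If $t=t^*$, run $P_0$ as a client on the bank, output its state, and stop.
3. Draw a new batch $z_t\sim\mathcal D_\phi^m$. Run $C_{z_t}$ on the bank $K$ times in succession, setting the outputs aside.
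4. Add the $K$ outputs to the bank.

This uses at most $m(T-1)\le24m^2/\gamma^2$ examples. The bank never has more than $TK$ registers, and $\omega K\le1/16$, so Section 4 applies with $\Lambda=T$. The parameters satisfy
$$4Q\sqrt{\nu/\eta}=\zeta^2,\qquad \omega T+T^2\sqrt{2d/k_0}\le\zeta\nu^2,\qquad KQ\cdot\frac{80T^2\omega^2}{\nu^2}\le\nu^2,\tag{4}$$
as well as $k_0\omega\le\zeta$, $1/K\le\zeta^2$ and $2\nu\le\zeta$.

**The function held by the bank.** Consider a run that omits Step 2 and ends after Step 1 of round $T+1$. For the analysis only, apply the measurement of Lemma 6 at each thinning. Discarded registers are never used again, so this does not affect the algorithm.

The *record* at any time consists of the batches, thinning choices and measurement outcomes so far. Thresholds and signs are not recorded. Lemma 6 is always applied to the state of the bank conditioned on the current record.

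Let $\rho_t$ be the conditional state after Step 1 of round $t$, and put
$$\theta_t(x)=\mathrm{tr}[\rho_t\Theta(x)],\qquad h_t=h_{\theta_t},\qquad a_t=A(\sigma_{h_t},\cdot).$$
These objects are independent of $z_t$. Moreover, $\theta_1=0$ and $|\theta_t|\le T$. Let $g_t$ be the update direction for $a_t$, $h_t$ and $z_t$.

Call round $t$ *good* if $\mathrm{dev}(\rho_t,\theta_t)\le\nu$. By Lemma 6(1), (4) and Markov's inequality, each round is good with probability at least $1-\zeta$. This does not require earlier rounds to have been good.

**One round performs one boosting step.** We claim that, for every $x$,
$$\mathbb E\,\big|\theta_{t+1}(x)-\theta_t(x)-\eta g_t(x)\big|\le3T\zeta.\tag{5}$$

Condition on a record for which round $t$ is good, and on $z_t$. Step 3 makes $KQ$ queries, and nothing else in it acts on the bank. By Lemma 5 and (4), the deviation of the old registers from $\theta_t$ stays below $2\nu$ throughout this step. Lemma 4 therefore applies to each of the $K$ runs, with the earlier outputs as the reference system.

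Let $\xi$ be the ideal output of $C_{z_t}$ for $h_t$. It follows that each new register is within trace distance $\zeta^2$ of $\xi$, and each pair of new registers is within $2\zeta^2$ of $\xi\otimes\xi$.

Let $\Theta^{\rm new}(x)$ be the contribution of the new registers to $\Theta(x)$. By (3) and the choice of $\omega$,
$$\Theta^{\rm new}(x)-\eta g_t(x)=\omega\sum_{j\text{ new}}\big(R_x^{(j)}-\mathrm{tr}[\xi R_x]\big).$$
Each summand has norm at most $2$ and mean zero in $\xi$. In the square of the sum, each diagonal term thus has expectation at most $4$, and each off-diagonal term has expectation at most $16\zeta^2$. The mean square of the left-hand side is at most
$$\omega^2\big(4K+16\zeta^2K^2\big)\le\zeta^2.$$

By the triangle inequality, the bank after Step 4 has deviation at most $2\nu+\zeta\le2\zeta$ from $\theta_t+\eta g_t$. Lemma 6(2) now bounds the conditional expectation in (5) by $3\zeta$.

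If the round is not good, the quantity inside the expectation is at most $2T+1$. The total is at most $3\zeta+(2T+1)\zeta\le3T\zeta$, which proves (5).

**The acceptance probability.** Combining Lemma 3, (5) and the Lipschitz property of $\Phi$ gives
$$\mathbb E\Phi(\theta_{t+1})\le\mathbb E\Phi(\theta_t)-\eta\,\mathbb E\big[a_t(h_t)-a_t(\phi)\big]+2\eta^2m+6T\zeta.$$
Sum over $t$, and use $\Phi(\theta_1)=\ln2$ and $\Phi\ge0$. This yields
$$\frac1T\sum_{t=1}^T\mathbb E\big[a_t(h_t)-a_t(\phi)\big]\le\frac{\ln2}{\eta T}+2\eta m+\frac{6T\zeta}\eta\le0.56\,\gamma.$$
Lemma 1 gives $a_t(h_t)\ge c-\Delta$. Since $t^*$ is independent of the run,
$$\mathbb E\,A(\sigma_{h_{t^*}},\phi)\ge c-\Delta-0.56\,\gamma.$$
If round $t^*$ is good, Lemma 4 shows that the conditional output of Step 2 is within trace distance $\zeta^2$ of $\sigma_{h_{t^*}}$. Hence
$$A(\tilde\sigma,\phi)\ge c-\Delta-0.56\,\gamma-\zeta^2-\zeta\ge c-\Delta-0.6\,\gamma.$$

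**Implementation.** All parameters and their inverses are bounded by $\mathrm{poly}(L,1/\gamma)$, and there are at most $TKQ$ queries. To apply $W$, write the eigenvalue of each $R_x^{(j)}$ into an ancilla by a Hadamard test, which is exact because $R_x^2=I$. Then compute the phase from the sum of the eigenvalues and $r(x)$, apply it, and uncompute.

Since $p$ and $\beta$ are Lipschitz, using $O(\log(L/\gamma))$ bits for the thresholds, the arithmetic and each of the other real or non-dyadic random choices changes the output by at most $0.4\,\gamma$ in trace distance.

It remains to avoid storing exponentially many thresholds. A quantum algorithm making $k$ queries has the same output for a $2k$-wise independent function as for a uniformly random one [Zha12]. A client run evaluates its table of thresholds $2Q$ times. We may therefore give each run a fresh $4Q$-wise independent table, which has a polynomial-size description. ∎

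**Remark 1 (Known label noise).** Suppose instead that $A(\sigma_f,bf)\ge c$ for all Boolean $f$, where $b\in(0,1]$ is known. This is completeness in the noisy functional setting of [CHI+24], without the sparsity promise. The conclusion then holds for data from $\mathcal D_{b\phi}$, for every $\phi:\mathcal X\to[-1,1]$. Indeed, Lemma 1, applied to a verifier that first adds the noise, gives $A(\sigma_h,bh)\ge c-\Delta$. Form $g$ with fresh examples from $\mathcal D_{bh}$. By Lemma 2,
$$\mathbb E\langle bg,\phi-h\rangle=a(bh)-a(b\phi),\qquad\mathbb E_x[(1-h^2)(bg)^2]\le m.$$
The same proof therefore applies with direction $bg$ and weight $b\omega$.

## 6 Consequences for Classical Verification of Quantum Learning

### 6.1 Eliminating the Prover

Call a protocol *$\delta$-sound at $\phi$* if no prover with classical examples from $\mathcal D_\phi$ makes $V$ output an invalid string with probability greater than $\delta$. Measuring a quantum example yields a classical one, so this is implied by soundness in the sense of [CHI+24, Definition 7].

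**Theorem 5 (Formal statement of Theorem 2, upper bound).** *Let a task have a $c$-complete offline protocol of size $L$, and let $\gamma\in(0,1)$. There is a quantum algorithm that uses at most $25m^2/\gamma^2$ classical examples, runs in time $\mathrm{poly}(L,1/\gamma)$, and outputs a valid string with probability at least $c-\delta-\Delta-\gamma$ for every $\phi$ at which the protocol is $\delta$-sound. Soundness is needed only against provers running in time $\mathrm{poly}(L,1/\gamma)$.*

*Proof.* Prepare $\tilde\sigma$ by Theorem 4. Simulate the interaction between $P_1$, holding $\tilde\sigma$, and $V$, holding $m$ new examples, and return the output of $V$. The verifier produces a string with probability at least $c-\Delta-\gamma$. The forger followed by $P_1$ is a prover with classical examples, so the probability of an invalid string is at most $\delta$. ∎

From now on, $1/\varepsilon$ and $1/\delta$ are polynomially bounded, $n$ is sufficiently large, and hypotheses are described by classical circuits.

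**Corollary 1.** *Let $\mathfrak D$ be a class of distributions with uniform inputs that contains $\mathcal D_f$ for every Boolean $f$. Suppose that $\mathcal B$ is efficiently $\alpha$-agnostic verifiable with respect to $\mathfrak D$, where the verifier has random examples and the prover has superposition or mixture-of-superpositions examples. Then $\mathcal B$ is $\alpha$-agnostic learnable with respect to $\mathfrak D$ in quantum polynomial time from $O(m^2/\delta^2)$ classical examples, where $m$ is the verifier's sample size at accuracy $\varepsilon$ and confidence parameter $\delta/4$. If the protocol is proper, so is the learner.*

*Proof.* On a Boolean function, let $P_0$ prepare all the prover's examples in advance. Apply Theorem 5 with completeness $1-\delta/4$, soundness error $\delta/4$ and $\gamma=\delta/4$. For large $n$ we have $\Delta\le\delta/4$. ∎

Efficiently computable statistical queries of inverse-polynomial tolerance, classical or quantum, can be answered from examples. The corollary thus also yields an efficient learner in the statistical query setting of [CHI+24].

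**Corollary 2.** *Let $\alpha\ge1$ be constant and let $\mathcal B$ contain all parities. Suppose that no polynomial-time quantum algorithm distinguishes classical examples of a random parity with noise rate $1/(8\alpha)$ from randomly labeled examples. Then $\mathcal B$ is not efficiently $\alpha$-agnostic verifiable for all Boolean functions with an offline prover.*

*Proof.* Otherwise, Theorem 5 gives a learner for all Boolean functions with $\varepsilon=\delta=1/8$. Let $\phi$ describe a noisy parity. Unless two inputs collide, examples from $\mathcal D_\phi$ are distributed as examples from $\mathcal D_f$ for a single $f\sim F_\phi$. With high probability, this $f$ has $\mathrm{opt}(\mathcal B)\le1/(8\alpha)+o(1)$. The learner then achieves error at most $1/4+o(1)$ with probability at least $7/8-o(1)$. On random labels every hypothesis has error $1/2$. Testing on $n$ new examples distinguishes the two cases. ∎

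Boolean functions have Fourier weight exactly $1$. Hence the sparsity promise of [CHI+24] cannot simply be dropped, even when the weight is known exactly.

### 6.2 Optimality of the Quadratic Bound

Quadratic savings in verification are known from [GRSY21, MS23]. We include a version that satisfies the hypotheses of Theorem 5.

**Proposition 1 (Formal statement of Theorem 2, lower bound).** *Let $v=2^k\le\mathrm{poly}(n)$, and let $\mathcal B$ consist of all functions of the first $k$ bits. For $\varepsilon=\delta=1/10$, there is an efficient protocol that $1$-agnostically verifies $\mathcal B$ for all $\phi$, with $m=O(\sqrt v)$ and a prover that uses only classical examples. Every learner needs $\Omega(v)$ classical examples.*

*Proof.* Write $u$ for the first $k$ bits of an input, and let $\bar\phi(u)=\mathbb E[y\mid u]$. Using $\mathrm{poly}(v)$ examples, the honest prover computes and sends a table $\tilde\phi$ with values in $[-1,1]$ such that $\|\tilde\phi-\bar\phi\|_2\le\varepsilon/2$ with probability at least $0.99$. The verifier checks the range of the table and computes
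$$Y=\binom m2^{-1}\sum_{i<j}v\,\mathbf 1[u_i=u_j]\,\big(y_i-\tilde\phi(u_i)\big)\big(y_j-\tilde\phi(u_j)\big).$$
Each summand has mean $\|\tilde\phi-\bar\phi\|_2^2$ and second moment at most $16v$. Its conditional mean given one of its two examples is bounded by $4$. Thus $\mathrm{Var}\,Y=O(1/m+v/m^2)$, and $m=O(\sqrt v)$ examples give accuracy $\varepsilon^2/4$ with probability at least $0.99$.

The verifier outputs $\mathrm{sign}(\tilde\phi)$ if $Y\le\varepsilon^2/2$ and rejects otherwise. The excess error of this hypothesis is at most $\|\tilde\phi-\bar\phi\|_2$, so completeness and soundness follow.

For the lower bound, let the target be uniform in $\mathcal B$. After $v/2$ examples, at least half of its values are unseen, independent and uniform. By Hoeffding's inequality, any output has error above $1/10$ with probability $1-e^{-\Omega(v)}$. ∎

### 6.3 A Characterization of Verifiable Agnostic Learning

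We use Mahadev's theorem [Mah18] in the following form. If LWE is hard for polynomial-time quantum algorithms with quantum advice, then every promise problem in $\mathsf{BQP}$ has a protocol between a classical polynomial-time verifier and a quantum polynomial-time prover. Its completeness error is negligible, and so is its soundness error against polynomial-time quantum provers with quantum advice.

**Theorem 6 (Formal statement of Theorem 3).** *Fix $\alpha\ge1$ and a class $\mathcal B$. Consider deterministic hypotheses and all distributions with uniform inputs. Statement (a) below implies statement (b). Under the LWE assumption above, they are equivalent.*

*(a) $\mathcal B$ is efficiently $\alpha$-agnostic verifiable by a classical verifier with random examples and a quantum prover with mixture-of-superpositions examples, with soundness against polynomial-time quantum provers.*

*(b) $\mathcal B$ is $\alpha$-agnostic learnable in quantum polynomial time from classical examples.*

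*Proof.* The proof of Corollary 1 shows that (a) implies (b), because the forger runs in polynomial time.

Conversely, let $\mathcal A$ be a learner with accuracy $\varepsilon/4$ and failure probability $\delta/40$, whose outputs have at most $\ell$ bits. The verifier draws a training set $Z$ for $\mathcal A$ and a validation set $Z'$ of size $O((\ell+\log(1/\delta))/\varepsilon^2)$, and sends both to the prover. By the inequalities of Markov and Hoeffding, the following hold together with probability at least $1-\delta/2$:

- $\mathcal A(Z)$ has error at most $\alpha\cdot\mathrm{opt}+\varepsilon/4$ with probability at least $9/10$.
- Every hypothesis of length at most $\ell$ has empirical error on $Z'$ within $\varepsilon/4$ of its true error.

The honest prover runs $\mathcal A(Z)$ a total of $n$ times and sends an output $\hat f$ of least empirical error. Using Mahadev's protocol, it then proves that the probability that $\mathcal A(Z)$ has strictly smaller empirical error than $\hat f$ is at most $1/3$, as opposed to at least $2/3$. The verifier outputs $\hat f$ if it describes a hypothesis of length at most $\ell$ and the proof is accepted.

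The honest prover's claim is false with probability at most $(2/3)^n$. Given the two events above, its hypothesis has error at most $\alpha\cdot\mathrm{opt}+3\varepsilon/4$, except with probability $10^{-n}$. This proves completeness.

Given the same events, any $\hat f$ of error above $\alpha\cdot\mathrm{opt}+\varepsilon$ is beaten on $Z'$ by $\mathcal A(Z)$ with probability at least $9/10$. The prover's claim is then a no-instance. Treating its state and its unused examples as advice, we conclude that the verifier accepts with negligible probability. This proves soundness. ∎

## References

[AR19] S. Aaronson and G. N. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.

[BBBV97] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26(5), 1997.

[BDF26] M. Bun, R. Desai and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.

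[BH13] F. G. S. L. Brandão and A. W. Harrow. Product-state approximations to quantum ground states. STOC 2013.

[BJ98] N. H. Bshouty and J. C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. SIAM J. Comput. 28(3), 1998.

[CEH+24] M. C. Caro, J. Eisert, M. Hinsche, M. Ioannou, A. Nietner and R. Sweke. Interactive proofs for verifying (quantum) learning and testing. arXiv:2410.23969.

[CHI+24] M. C. Caro, M. Hinsche, M. Ioannou, A. Nietner and R. Sweke. Classical verification of quantum learning. ITCS 2024. arXiv:2306.04843.

[DKR+21] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum and G. Yona. Outcome indistinguishability. STOC 2021.

[GJK+24] T. Gur, M. M. Jahanara, M. M. Khodabandeh, N. Rajgopal, B. Salamatian and I. Shinkar. On the power of interactive proofs for learning. STOC 2024.

[GKZ19] A. B. Grilo, I. Kerenidis and T. Zijlstra. Learning-with-errors problem is easy with quantum samples. Phys. Rev. A 99, 032314, 2019.

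[GRSY21] S. Goldwasser, G. N. Rothblum, J. Shafer and A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS 2021.

[KL18] P. K. Kothari and R. Livni. Agnostic learning by refuting. ITCS 2018. arXiv:1709.03871.

[LQ25] J. Lange and M. Qiao. Limitations of membership queries in testable learning. arXiv:2512.02279.

[Mah18] U. Mahadev. Classical verification of quantum computations. FOCS 2018.

[MS23] S. Mutreja and J. Shafer. PAC verification of statistical algorithms. COLT 2023.

[MSD24] Y. Ma, J. Su and D.-L. Deng. Classical verification of quantum learning advantages with noises. arXiv:2411.09210.

[Nay99] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999.

[Sin25] P. Sinha. Dimension independent and computationally efficient shadow tomography. STOC 2025.

[TTV09] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

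[Vad17] S. Vadhan. On learning vs. refutation. COLT 2017.

[Zha12] M. Zhandry. Secure identity-based encryption in the quantum random oracle model. CRYPTO 2012.
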